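# On design invariance as a characterization of Bayesian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive resampling in regression needs a distribution for the covariates that are still to be imputed. A Bayesian posterior does not depend on this choice, and recent martingale posteriors reproduce this design invariance for the first two moments. We show that, among rules that ignore the order of the data, exact design invariance characterizes Bayesian prediction. For binary responses, every positive and continuous such rule with a non-degenerate, design-invariant martingale posterior is a Bayesian posterior predictive. No parametric form, martingale property or exchangeability is assumed. In canonical generalized linear models with at least two coefficients, Bayesian prediction is equivalent to sufficiency, predictive identifiability and design invariance, and the equivalence fails with one coefficient. In general single-index models, the last two properties force a generalized Bayes posterior, which either is the ordinary posterior or learns at a strictly slower exponential rate. Counterexamples show the role of each structural condition.

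## 1 Introduction

### 1.1 Design invariance of martingale posteriors

A martingale posterior is obtained by simulating the unobserved part of a population from a predictive rule and recording the parameter of the completed population (Fong et al., 2023; Fortini and Petrone, 2025). The rule need not come from a prior and a likelihood, so it can be chosen to be cheap to update (Holmes and Walker, 2023; Fong and Yiu, 2026). In regression the simulation, called predictive resampling, also needs a design distribution $P_X$ for the future covariates.

Sun and Fong (2026) deduced from the theorem of Doob (1949) that a Bayesian predictive returns the same posterior under every $P_X$ that identifies the parameter. They named this property design invariance, and built a recursive update whose posterior mean and covariance have it. Agnoletto et al. (2026) obtained the same two-moment invariance from a rule that is also *order invariant*, meaning that it ignores the order of the data. They obtain exact design invariance in the Gaussian case, where their rule is the conjugate Bayesian predictive. These works leave open which non-Bayesian rules are exactly design invariant.

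In this paper we prove converses to Doob's theorem for order-invariant rules. This class includes refitted estimators, Laplace and variational predictives, and permutation-invariant neural predictors. Without covariates, any such rule that converges defines a posterior, and its existence does not single out Bayes. With covariates, we show that asking the posterior to be the same under all designs does single it out. Theorem 1 treats arbitrary binary regression, Theorem 2 canonical generalized linear models, and Theorem 3 general single-index models.

Earlier predictive characterizations assume a symmetry of the finite-dimensional laws. Fortini et al. (2000) show that exchangeability is equivalent to order invariance together with symmetry of the two-step predictive. Kallenberg (1988) obtains it from stationarity and the martingale property. Our hypothesis concerns the limit of predictive resampling, and the two-step symmetry is what we derive from it. The proofs use the ordering of boundaries of weighted Pascal graphs (Gnedin, 2009) and the path-switching argument of Karlin and McGregor (1959).

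### 1.2 Setup

Covariates lie in a metric space $\mathcal X$. The response space $\mathcal Y$ is either an open interval with Lebesgue measure $\mu$, or a set of at least two consecutive integers with counting measure $\mu$. The model $P_\beta(\cdot\mid x)$ has a strictly positive density $p_\beta(y\mid x)$. We write $\theta_x=P_\beta(\cdot\mid x)$, viewed as a function of $\beta$, and give the parameter space the $\sigma$-field generated by these functions. We consider two kinds of model.

1. In the *binary model*, $\mathcal Y=\{0,1\}$ and $\beta$ is an arbitrary function from $\mathcal X$ to $(0,1)$. We identify $\theta_x$ with the success probability $\beta(x)$.
2. In a *single-index model*, $\beta\in\mathbb R^p$, the set $\mathcal X\subseteq\mathbb R^p$ is convex and spans $\mathbb R^p$, and $P_\beta(\cdot\mid x)=P_Y(\cdot\mid\beta^\top x)$. The map $t\mapsto P_Y(\cdot\mid t)$ is injective and the density $p_Y(y\mid t)$ is continuous.

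The real observations are fixed and suppressed from the notation, and the rule may use them in any way. Let $D=\{(x_1,y_1),\dots,(x_m,y_m)\}$ denote further data, and let $D+(x,y)$ denote $D$ with one pair appended. A *predictive rule* assigns a density $p_D(\cdot\mid x)$ to each $D$ and $x$. Predictive resampling from $D$ repeatedly draws $X\sim P_X$, draws $Y$ from the current predictive at $X$, and appends $(X,Y)$.

**Assumption 1.** The density $p_D(y\mid x)$ is strictly positive, is invariant under permutations of the pairs in $D$, and is jointly continuous in $x$, $y$ and the entries of $D$.

The rule is *Bayesian with prior $\Pi$* if, for all $D$, $x$ and $y$,
$$
p_D(y\mid x)=\int p_\beta(y\mid x)\,\Pi_D(d\beta),\qquad \Pi_D(d\beta)\propto\Pi(d\beta)\prod_{j=1}^m p_\beta(y_j\mid x_j). \tag{1}
$$
Here $\Pi$ is the distribution held before $D$ is seen. When there are no suppressed observations, it is a prior in the usual sense.

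**Definition 1.** The rule is *design invariant* if for every $D$ there is a distribution $\Pi_D$ of $\beta$ with the following property. For every $P_X$ with finite support $F$, under predictive resampling from $D$, the empirical distribution of the responses imputed at each $x\in F$ converges weakly almost surely to a limit $\hat\theta_x$, and $(\hat\theta_x)_{x\in F}$ has the law of $(\theta_x)_{x\in F}$ under $\Pi_D$. We call $\Pi=\Pi_\emptyset$ the martingale posterior.

Bayesian rules are design invariant by the strong law of large numbers. For any rule whose predictive at $x$ converges, the martingale strong law shows that $\hat\theta_x$ is the limiting predictive.

*Remark 1.* When $P_X$ identifies $\beta$, Definition 1 is the requirement of Sun and Fong (2026). When it does not, as with the empirical design in high dimensions, we ask the same of the identified part only. Our proofs use this second case, specifically point-mass designs. In a single-index model it follows from the first case if the almost sure convergence, indexed by the number of visits to $x$, is uniform over designs with a given finite support: let some of the weights tend to zero. We make no claim about rules that are invariant only over identifying designs and lack this uniformity.

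## 2 From design invariance to Bayesian prediction

### 2.1 Gaussian example

We first show that no converse to Doob's theorem can hold in complete generality.

*Example 1.* Let $p=1$, $\mathcal X=(0,\infty)$ and $P_Y(\cdot\mid t)=\mathcal N(t,1)$. Put $\phi(a)=a+\log(1+a)$ and
$$
a_m=\sum_{j\le m}x_j^2,\qquad T_m=\sum_{j\le m}x_jy_j,\qquad c_m=\frac{\phi(a_m)-\phi(a_{m-1})}{x_m^2}.
$$
Draw $\beta\sim\mathcal N(0,1)$ and, given $\beta$, independent responses $Y_m\sim\mathcal N(c_mx_m\beta,c_m)$. With $v_m=\{1+\phi(a_m)\}^{-1}$, the conditional law of $\beta$ given $D$ is $\mathcal N(v_mT_m,v_m)$. The predictive at $x_{m+1}=x$ is
$$
\mathcal N\left(c_{m+1}xv_mT_m,\ c_{m+1}+c_{m+1}^2x^2v_m\right).
$$
This depends on $D$ only through $(a_m,T_m)$ and satisfies Assumption 1. Since $c_m\to1$ under every design, we have $\hat\theta_x=\mathcal N(\beta x,1)$, so the rule is design invariant. It is not Bayesian, because under $P_X=\delta_1$ the variance $c_m+c_m^2$ of $Y_m$ changes with $m$.

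In this example all covariates measure the same quantity, so the design only changes the speed at which a single process is run. The situation is different when two covariates can measure different quantities.

### 2.2 Binary responses

**Assumption 2.** For a dense set of pairs $(x,x')\in\mathcal X^2$, the laws of $\theta_x$ and $\theta_{x'}$ under $\Pi$ have no atoms, and $\theta_{x'}$ is not almost surely equal to a measurable function of $\theta_x$.

This holds in logistic or probit regression whenever $p\ge2$ and the coefficients have a Lebesgue density. It also holds for a latent Gaussian process whose bivariate marginals are non-singular at a dense set of pairs.

**Theorem 1 (Binary regression).** *In the binary model, let the rule satisfy Assumption 1 and let $\Pi$ satisfy Assumption 2. The rule is design invariant with martingale posterior $\Pi$ if and only if it is Bayesian with prior $\Pi$.*

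The idea is as follows. Design invariance makes $\Pi_D$ the average of the next posterior, whichever covariate is queried. Querying $x$ and then $x'$, or the reverse, therefore writes $\Pi_D$ in two ways as a mixture of the same four posteriors. If these four are linearly independent, the weights must agree:
$$
p_D(y\mid x)\,p_{D+(x,y)}(y'\mid x')=p_D(y'\mid x')\,p_{D+(x',y')}(y\mid x). \tag{2}
$$
Continuity extends (2) to $x'=x$, and de Finetti's theorem then applies. The main work is to prove linear independence without knowing the form of the posteriors.

The martingale property of the predictives is thus a consequence of design invariance. Under Assumption 1, a single violation of that property rules out any design-invariant posterior satisfying Assumption 2. Such violations can be tested from one-step updates (Reason et al., 2026), without running predictive resampling.

*Remark 2.* Neither Assumption 2 nor continuity can be dropped. Consider the urn that predicts success with probability $1/3$ at the first step, and with probability $(s+1)/(m+2)$ after $s$ successes in $m\ge1$ trials. It is not exchangeable, and its limiting frequency has a density. Running one such urn and ignoring the covariates gives a design-invariant rule that violates only Assumption 2. When $\mathcal X$ has no isolated points, running an independent urn at every covariate value gives one that violates only continuity.

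## 3 General responses

### 3.1 Predictive identifiability

With richer responses, a rule can store information in fine details of the values it imputes, as in Example 4 below. We exclude this through a counterpart of the other desideratum of Sun and Fong (2026), identifiability: sampling repeatedly at one covariate should reveal nothing beyond the response distribution there.

We call predictive resampling from $D$ with $P_X=\delta_x$ *replication at $x$*. Write $Y_1,Y_2,\dots$ for its responses, $S_m=Y_1+\dots+Y_m$ for their sum, and $D_m$ for the data after $m$ steps. For a design-invariant rule, $\Pi_{D_m}(A)$ is a bounded martingale for each measurable $A$, by Lemma A.1.

**Assumption 3 (Predictive identifiability).** Whenever $\theta_x$ has no atoms under $\Pi_D$, the limit of $\Pi_{D_m}(A)$ under replication at $x$ is almost surely a measurable function of $\hat\theta_x$, for each measurable $A$.

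We give two sufficient conditions that can be checked from the predictives. Call a rule *sum-dependent* if it uses the responses recorded at any one covariate value only through their sum. For such a rule $(S_m)$ is a Markov chain. Its transition density is $k_m(s,s')=p_{D_m}(s'-s\mid x)$ when $S_m=s$, taken to be zero if $s'-s\notin\mathcal Y$.

**Assumption 4(i).** The rule is sum-dependent, and distinct response distributions in the model have distinct finite means. Under every replication, $S_m/m$ converges almost surely to the mean of $\hat\theta_x$, and
$$
k_m(s_1,s_1')\,k_m(s_2,s_2')\ge k_m(s_1,s_2')\,k_m(s_2,s_1')\qquad(s_1<s_2,\ s_1'<s_2'). \tag{3}
$$

**Assumption 4(ii).** Under every replication, the law of $(Y_m)_{m\ge1}$ is absolutely continuous with respect to some exchangeable law.

**Proposition 1.** *For a design-invariant rule satisfying Assumption 1, either of Assumptions 4(i) and 4(ii) implies Assumption 3. In the binary model, Assumption 4(i) holds automatically.*

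Condition (3) is total positivity of order two (Karlin, 1968): a larger current sum makes larger future sums more likely. Assumption 4(ii) covers close approximations to Bayes. By Kabanov et al. (1977), it holds if the squared Hellinger distances between the predictives and those of some Bayesian rule are almost surely summable along each replication.

### 3.2 Generalized linear models

A *canonical generalized linear model* is a single-index model with $p_Y(y\mid t)=h(y)\exp\{ty-b(t)\}$. The Gaussian model with known variance and the Poisson and binomial models are of this form, with $h$ log-concave.

**Theorem 2 (Generalized linear models).** *Consider a canonical generalized linear model with $p\ge2$. Let the rule satisfy Assumption 1, and let $\Pi$ have a Lebesgue density that is positive on some open ball. The rule is Bayesian with prior $\Pi$ if and only if*

*(a) it depends on the responses in $D$ only through $\sum_j x_jy_j$;*

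*(b) it is design invariant with martingale posterior $\Pi$; and*

*(c) it satisfies Assumption 3.*

*If $h$ is log-concave, (c) may be replaced by Assumption 4(i).*

Condition (a) places no restriction on how the covariates are used. Example 1 satisfies (a)–(c), so the condition $p\ge2$ is sharp. The theorem also rules out the natural strategy of refitting a point estimate after each imputation.

**Corollary 1 (Plug-in predictives).** *Consider a canonical generalized linear model with $p\ge2$ and log-concave $h$. Let $\hat\beta_D$ be the unique maximizer of the log-likelihood minus a fixed penalty. Suppose that $\hat\beta_D$ is continuous in $D$, and that $\hat\beta_{D_m}^\top x$ has a finite limit almost surely under every replication. Then the plug-in rule $p_Y(y\mid\hat\beta_D^\top x)$ cannot be design invariant with a martingale posterior that has a density positive on an open ball.*

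### 3.3 Single-index models

We now drop sufficiency and the exponential form, which admits models such as Student-$t$ regression. A rule may then ignore part of each response, so it need not be Bayesian. The form of its posterior is nevertheless determined.

**Theorem 3 (Single-index models).** *Consider a single-index model with $p\ge2$, and a design-invariant rule satisfying Assumptions 1 and 3. Suppose that $\Pi_D$ has a density $\pi_D(\beta)$ that is strictly positive and jointly continuous in $\beta$ and the entries of $D$, and write $\pi=\pi_\emptyset$. Then there are positive functions $\ell_x(y\mid t)$, continuous in $(y,t)$, such that for all $D$, $x$, $t$ and $t'$,*
$$
\pi_D(\beta)\propto\pi(\beta)\prod_{j=1}^m\ell_{x_j}(y_j\mid\beta^\top x_j), \tag{4}
$$
$$
\int\frac{\ell_x(y\mid t')}{\ell_x(y\mid t)}\,P_Y(dy\mid t)\le1. \tag{5}
$$
*If the Kullback–Leibler divergences within the model are finite, then*
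$$
\int\log\frac{\ell_x(y\mid t)}{\ell_x(y\mid t')}\,P_Y(dy\mid t)\ \le\ \int\log\frac{p_Y(y\mid t)}{p_Y(y\mid t')}\,P_Y(dy\mid t). \tag{6}
$$
*Equality holds in (6) for all $x\neq0$, $t$ and $t'$ if and only if every $\Pi_D$ is the Bayesian posterior in (1).*

Equation (4) has the generalized Bayes form of Bissiri et al. (2016). There the loss is given and the update is required to be coherent, whereas here the existence of an additive loss is a conclusion.

For data drawn from the model at $x$ with true index $t$, the left side of (6) is the exponential rate at which the posterior odds of $t$ against $t'$ grow. The right side is the Bayesian rate. A posterior covered by Theorem 3 therefore either is Bayesian or rejects some false parameter at a strictly slower rate.

*Remark 3.* If further real data come from $P_{\beta^*}$, then (4) and (5) make $\pi(\beta^*)/\pi_D(\beta^*)$ a nonnegative supermartingale as $D$ grows. By Ville's inequality, the sets $\{\beta:\pi_D(\beta)>\alpha\pi(\beta)\}$ contain $\beta^*$ at all sample sizes with probability at least $1-\alpha$. The prior–posterior ratio confidence sequences of Waudby-Smith and Ramdas (2020) thus remain valid for these martingale posteriors.

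## 4 Counterexamples

The following rules use the model $P_Y(\cdot\mid t)=\mathcal N(t,1)$ with $p\ge2$. Each is design invariant and none is Bayesian. Verifications are in Section F of the Appendix. We write $\sigma(u)=(1+e^{-u})^{-1}$.

*Example 2 (Without order invariance).* In this model the rule of Sun and Fong (2026) predicts with $\mathcal N(\beta_m^\top x,1)$. Starting from a positive definite $\mathcal I_0$, it sets $\mathcal I_m=\mathcal I_{m-1}+x_mx_m^\top$ and
$$
\beta_m=\beta_{m-1}+\left(1+x_m^\top\mathcal I_{m-1}^{-1}x_m\right)^{1/2}\mathcal I_m^{-1}x_m\left(y_m-\beta_{m-1}^\top x_m\right).
$$
It satisfies every hypothesis of Theorem 3 except order invariance, and (4) fails.

*Example 3 (Without sufficiency).* Under the model, $\sigma(2ty)$ is the conditional probability of the sign of $y$ given $|y|$. Define $\Pi_D$ by (4), with $\Pi=\mathcal N(0,I_p)$ and $\ell_x(y\mid t)=\sigma(2ty)$. This is a partial likelihood in the sense of Cox (1975). Let $r_D(y\mid x)=\int\mathcal N(y;\beta^\top x,1)\,\Pi_D(d\beta)$ and
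$$
p_D(y\mid x)=\{r_D(y\mid x)+r_D(-y\mid x)\}\int\sigma(2y\beta^\top x)\,\Pi_D(d\beta).
$$
This rule satisfies (b) and (c) of Theorem 2 and all hypotheses of Theorem 3. Hence (a) is needed, and the slower alternative in Theorem 3 occurs.

*Example 4 (Without identifiability).* Let the first coordinate of every $x\in\mathcal X$ equal one. Let $\gamma:\mathbb R/\mathbb Z\to[0,1]^p$ be a continuous space-filling curve that maps the uniform law to the uniform law. For $D$ of size $m$, put $U(D)=m\sum_jy_j$ modulo 1. To generate a response at $x$, draw independently
$$
G\sim\mathcal N\left(\gamma\{U(D)\}^\top x,\,1\right),\qquad \varepsilon\sim\mathcal N(0,2^{-m}).
$$
Let $Y$ be the unique point of $[G,G+1/(m+1))$ for which $U\{D+(x,Y)\}=U(D)+\varepsilon$ modulo 1. This rule satisfies Assumption 1 and conditions (a) and (b) of Theorem 2. Hence (c) is needed.

## Summary of Appendix

Section A collects consequences of design invariance. Sections B–E prove the results of the main text, and Section F verifies the counterexamples. Unless stated otherwise, the rule in Sections A–E is design invariant and satisfies Assumption 1.

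## A General lemmas

**Lemma A.1 (Averaging).** *For every $D$ and $x$,*
$$
\Pi_D=\int\Pi_{D+(x,y)}\,p_D(y\mid x)\,\mu(dy). \tag{A.1}
$$

*Proof.* Let $F$ be a finite set containing $x$, and let $A$ be an event determined by $(\theta_{x'})_{x'\in F}$. For any $P_X$ with support $F$, the number $\Pi_D(A)$ is the probability of the corresponding event for $(\hat\theta_{x'})_{x'\in F}$. In particular it is measurable in the responses in $D$. Removing the first imputed pair from the empirical distributions does not change their limits, so conditioning on that pair gives
$$
\Pi_D(A)=\sum_{x'\in F}P_X(\{x'\})\int\Pi_{D+(x',y)}(A)\,p_D(y\mid x')\,\mu(dy).
$$
Let $P_X(\{x\})\to1$ with $F$ fixed. This proves (A.1) on an algebra that generates the $\sigma$-field. ∎

Let $Q$ denote the law of replication at $x$ from $D$. Definition 1 and Lévy's zero–one law give, for each measurable $C$,
$$
\Pi_{D_m}(\theta_x\in C)=Q(\hat\theta_x\in C\mid Y_{1:m})\to1(\hat\theta_x\in C)\quad\text{a.s.} \tag{A.2}
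$$
For a sum-dependent rule, $\Pi_{D_m}$ depends on $Y_{1:m}$ only through $S_m$, because all later predictives do. We then write it as $\Pi_{m,s}$, where $s$ lies in the set $\mathcal Y_m$ of sums of $m$ elements of $\mathcal Y$.

**Lemma A.2 (Equivalence).** *For a sum-dependent rule, all the measures $\Pi_D$ have the same null sets.*

*Proof.* It suffices to compare $\Pi_D$ with $\Pi_{1,y}$. Let $m\ge2$. By positivity, $S_m$ has a positive density on $\mathcal Y_m$. Started from $Y_1=y$, it has a positive density on $y+\mathcal Y_{m-1}$. By Lemma A.1, $\Pi_D$ and $\Pi_{1,y}$ are the corresponding mixtures of the $\Pi_{m,s}$. Thus $\Pi_{1,y}\ll\Pi_D$.

Conversely, $\Pi_{1,y}(A)=0$ implies $\Pi_D(A)\le Q(S_m\notin y+\mathcal Y_{m-1})$. Since $\hat\theta_x$ has a positive density, $\sum_{j\le m}|Y_j-e|\to\infty$ almost surely for each finite endpoint $e$ of $\mathcal Y$. Hence $S_m\in y+\mathcal Y_{m-1}$ eventually, and $\Pi_D(A)=0$. ∎

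**Lemma A.3 (Locality).** *Suppose that Assumption 3 holds and that $\theta_x$ has no atoms under $\Pi_D$.*

*(i) For a sum-dependent rule, $d\Pi_{D+(x,y)}/d\Pi_D$ is a function of $\theta_x$ for every $y$.*

*(ii) In a single-index model, if $\Pi_{D+(x,y)}\ll\Pi_D$ for all $y$, the same holds for $\mu$-almost every $y$.*

*Proof.* Fix $A$ and write $\lim_m\Pi_{D_m}(A)=g(\hat\theta_x)$, with $0\le g\le1$. By (A.2),
$$
\Pi_{D_m}(A\cap\{\theta_x\in C\})\to g(\hat\theta_x)\,1(\hat\theta_x\in C)\quad\text{a.s.}
$$
Taking expectations shows that $g(\theta_x)=\Pi_D(A\mid\theta_x)$. Conditioning $g(\hat\theta_x)$ on $Y_{1:m}$ and using (A.2) shows that
$$
\Pi_{D'}(A)=\int g(\theta_x)\,d\Pi_{D'} \tag{A.3}
$$
holds almost surely for $D'=D_m$.

In case (i), the measure $\Pi_{2,s}$ therefore satisfies (A.3) for almost every $s\in\mathcal Y_2$. Each $\Pi_{1,y}$ is a mixture of these measures with respect to a density in $s$. So (A.3) holds for $D'=D+(x,y)$, for every $y$ and every $A$. In case (ii), it holds for almost every $y$, simultaneously for all $A$ in a countable generating algebra.

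In either case, let $f(\theta_x)$ be the density of $\Pi_{D'}$ with respect to $\Pi_D$ on the $\sigma$-field generated by $\theta_x$. Then
$$
\Pi_{D'}(A)=\int g(\theta_x)f(\theta_x)\,d\Pi_D=\int_Af(\theta_x)\,d\Pi_D,
$$
so $f(\theta_x)$ is the full density. ∎

The last lemma is the criterion of Fortini et al. (2000), with the directing measure identified.

**Lemma A.4 (Exchangeability).** *Consider the binary model or a canonical generalized linear model. Suppose that, for every $D$, identity (2) holds for a dense set of pairs $(x,x')$ and almost all $(y,y')$. Then the rule is Bayesian with prior $\Pi$.*

*Proof.* By continuity, (2) holds everywhere. Let $q(y_{1:m}\mid x_{1:m})$ be the product of the successive predictive densities. Exchanging two adjacent pairs leaves all later factors unchanged by order invariance, and leaves the product of the two affected factors unchanged by (2). The imputed pairs are therefore exchangeable under every finitely supported $P_X$.

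Their empirical distribution converges to $P_X(dx)\hat\theta_x(dy)$. Choose $P_X$ to charge $x_1,\dots,x_m$, apply de Finetti's theorem and cancel the factors $P_X(\{x_j\})$. This gives
$$
q(y_{1:m}\mid x_{1:m})=\int\prod_{j=1}^mp_\beta(y_j\mid x_j)\,\Pi(d\beta)
$$
for almost every $y_{1:m}$.

For discrete responses this means every $y_{1:m}$. Otherwise the right side is $\prod_jh(y_j)$ times a convex function of $y_{1:m}$. That function is finite almost everywhere on the open convex set $\mathcal Y^m$, hence finite and continuous there. The identity again holds everywhere, and taking ratios gives (1). ∎

## B Proof of Proposition 1

Fix $D$, $x$ and $A$, with $\hat\theta_x$ free of atoms, and put $W=\limsup_m\Pi_{D_m}(A)$.

*Under Assumption 4(i).* We extend the ordering argument of Gnedin (2009, Lemma 1) to totally positive kernels. Let $\tau=\lim_mS_m/m$. It is an injective function of $\hat\theta_x$, so it has no atoms. Let $\mathcal T$ be the tail $\sigma$-field of $(S_m)$, and let $f_m$ be the density of $S_m$.

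The conditional density of $S_m$ given $S_{m+1}=s'$ is proportional to $f_m(s)k_m(s,s')$. By (3) it increases with $s'$ in likelihood-ratio order, and hence in stochastic order. Compose these backward kernels. For $j<m$ and $a\in\mathbb R$, we obtain a version of $Q(S_j>a\mid S_m=s)$ that is nondecreasing in $s$ on a set of full probability. The Markov property and reverse martingale convergence give
$$
Q(S_j>a\mid S_m)\to V:=Q(S_j>a\mid\mathcal T)\quad\text{a.s.}
$$
If two paths have $\tau(\omega)<\tau(\omega')$, then $S_m(\omega)<S_m(\omega')$ eventually. Consequently there is a set $\Omega_0$ of probability one on which $\tau(\omega)<\tau(\omega')$ implies $V(\omega)\le V(\omega')$.

Define the nondecreasing function $v(r)=\sup\{V(\omega):\omega\in\Omega_0,\ \tau(\omega)<r\}$, with $\sup\emptyset=0$. Then $v(\tau)\le V\le v(\tau+)$ on $\Omega_0$. As $v$ has at most countably many jumps and $\tau$ has no atoms, $V=v(\tau)$ almost surely.

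By the monotone class theorem, $E\{\psi(S_j)\mid\mathcal T\}$ is a function of $\tau$ for every bounded measurable $\psi$. Take $\psi_j(s)=\Pi_{j,s}(A)$. The variable $W$ is $\mathcal T$-measurable and $\psi_j(S_j)\to W$ in $L^1$. Hence $W$ is the $L^1$ limit of $E\{\psi_j(S_j)\mid\mathcal T\}$, and so is a function of $\tau$.

*Under Assumption 4(ii).* By order invariance, $W$ is unchanged by finite permutations of $(Y_m)$. Under the dominating exchangeable law, de Finetti's theorem and the Hewitt–Savage zero–one law make $W$ almost surely a function of the limiting empirical distribution. Absolute continuity transfers this identity to $Q$.

*The binary model.* Order invariance implies sum-dependence, and $S_m/m\to\hat\theta_x$. If the right side of (3) were positive, we would have $s_2'\le s_1+1\le s_2\le s_1'$, which is impossible. So (3) holds. ∎

## C Proof of Theorem 1

Only the direction from design invariance to (1) needs proof. By Proposition 1, Lemmas A.2 and A.3(i) apply. In particular, Assumption 2 holds for every $\Pi_D$ with the same pairs $(x,x')$.

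**Lemma C.1 (Strict monotonicity).** *Suppose that $\theta_x$ has no atoms. For every $D$,*
$$
\frac{d\Pi_{D+(x,1)}}{d\Pi_{D+(x,0)}}=\rho(\theta_x),
$$
*where $\rho$ is strictly increasing on a set that contains $\theta_x$ almost surely.*

*Proof.* The density is a function of $\theta_x$ by Lemmas A.2 and A.3. Let $\lambda_y$ be the law of $\theta_x$ under $\Pi_{D+(x,y)}$. Let $C_0$ and $C_1$ be Borel sets of positive $\lambda_0$-measure, with every point of $C_0$ below every point of $C_1$.

Run independent copies $S$ and $S'$ of the replication chain from $S_1=0$ and $S_1'=1$. Their limiting frequencies $\tau$ and $\tau'$ have laws $\lambda_0$ and $\lambda_1$. Let $N$ be the event that the chains never meet. Switching the paths after their first meeting preserves probability (Karlin and McGregor, 1959), so
$$
\lambda_0(C_0)\lambda_1(C_1)-\lambda_0(C_1)\lambda_1(C_0)=P(N,\tau\in C_0,\tau'\in C_1)-P(N,\tau\in C_1,\tau'\in C_0).
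$$
The difference $S_m'-S_m$ changes by at most one at each step. Hence $\tau\le\tau'$ on $N$, and the last term is zero.

The first term on the right is positive. Indeed, the event $\{\tau\in C_0,\tau'\in C_1\}$ has positive probability, and on it $S_m<S_m'$ eventually. So for some $m$ and some $s<s'$, chains started from $(s,s')$ at time $m$ have positive probability of never meeting and having these limits. That state can be reached without meeting, by letting $S$ take all its failures first and $S'$ take all its successes first. This pair of paths has positive probability.

It follows that the $\lambda_0$-average of $\rho$ over $C_0$ is strictly less than its average over $C_1$. For each rational $r$, the essential supremum of $\rho$ on $(0,r]$ is therefore at most its essential infimum on $(r,1)$. After removing countably many null sets, $\rho$ is nondecreasing.

At most countably many of its level sets then contain more than one point. Each of these is null, since otherwise it could be split into sets $C_0$ and $C_1$ with equal averages. Removing them completes the proof. ∎

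Fix $D$ and a pair $(x,x')$ as in Assumption 2. Write $\Pi^{yy'}=\Pi_{D+(x,y)+(x',y')}$, and let $\nu_{yy'}$ be the left side of (2) minus the right side. Applying Lemma A.1 twice, in each of the two orders, gives
$$
\sum_{y,y'}\nu_{yy'}\,\Pi^{yy'}=0. \tag{C.1}
$$
Apply Lemma C.1 at $x$ to the data sets $D+(x',0)$ and $D+(x',1)$, and at $x'$ to $D+(x,0)$. This gives functions, strictly increasing on sets of full measure, with
$$
\frac{d\Pi^{10}}{d\Pi^{00}}=\rho_0(\theta_x),\qquad \frac{d\Pi^{11}}{d\Pi^{01}}=\rho_1(\theta_x),\qquad \frac{d\Pi^{01}}{d\Pi^{00}}=\tilde\rho(\theta_{x'}).
$$
Equation (C.1) becomes
$$
\nu_{00}+\nu_{10}\,\rho_0(\theta_x)+\tilde\rho(\theta_{x'})\,\{\nu_{01}+\nu_{11}\,\rho_1(\theta_x)\}=0\quad\text{a.s.}
$$
Suppose that $(\nu_{01},\nu_{11})\neq(0,0)$. The term in braces is then nonzero almost surely, because $\rho_1(\theta_x)$ has no atoms. So $\tilde\rho(\theta_{x'})$, and hence $\theta_{x'}$, is a measurable function of $\theta_x$. This contradicts Assumption 2.

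Thus $\nu_{01}=\nu_{11}=0$. Since $\rho_0(\theta_x)$ is not constant, also $\nu_{00}=\nu_{10}=0$. Identity (2) therefore holds for a dense set of pairs, and Lemma A.4 completes the proof. ∎

## D Proofs of Theorem 2 and Corollary 1

### D.1 Necessity

A Bayesian rule satisfies (a), (b) and Assumption 4(ii), and hence (c). Its replication kernel has the form $k_m(s,s')=h(s'-s)Z_{m+1}(s')/Z_m(s)$, where the $Z_m$ are posterior normalizing constants. If $h$, extended by zero, is log-concave, then $h(s'-s)$ satisfies (3), and so does $k_m$. The conditions on the means follow from the strong law and the strict convexity of $b$. So Assumption 4(i) holds in this case.

By Proposition 1, it remains to show that (a)–(c) imply (1).

### D.2 Factorization

Fix $D$ and linearly independent $x,x'\in\mathcal X$. Such pairs are dense in $\mathcal X^2$, because $\mathcal X$ is convex and spans $\mathbb R^p$ with $p\ge2$. Put $x''=(x+x')/2$, and write
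$$
t=\beta^\top x,\qquad t'=\beta^\top x',\qquad t''=(t+t')/2.
$$
Under $\Pi$, the pair $(t,t')$ has a density that is positive on some bounded open rectangle $R=I\times I'$. By Lemma A.2 the same is true after any data. In particular, $t$, $t'$ and $t''$ have no atoms.

For a data set $E$, let $L_E=\log(d\Pi_{D+E}/d\Pi_D)$. Let $E_1$ and $E_2$ be recorded at two different points among $x,x',x''$, and let $E_0$ be arbitrary. The expression
$$
L_{E_0+E_1+E_2}-L_{E_0+E_1}-L_{E_0+E_2}+L_{E_0}
$$
can be grouped in two ways. By Lemma A.3(i), it is a function of the index belonging to $E_1$, and also a function of the index belonging to $E_2$. These indices are linearly independent and $R$ is open and connected. By Fubini's theorem, the expression is constant almost everywhere on $R$.

Suppose that $E$ has $m,m',m''$ responses at $x,x',x''$, with sums $s,s',s''$. Repeated use of this fact gives
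$$
L_E=a_{m,s}(t)+a'_{m',s'}(t')+a''_{m'',s''}(t'')+\text{constant}\quad\text{a.e. on }R. \tag{D.1}
$$
Here each of the three functions is the log-density obtained by adding that part of $E$ alone to $D$. Primes in this section are labels.

### D.3 Exponential form

As in Diaconis and Freedman (1990), sufficiency leads to Cauchy's equation. We use it in the following standard form.

**Lemma D.1.** *Let $u,v,w$ be measurable real functions with $u(t)+v(t')=w(t+t')$ almost everywhere on $I\times I'$. Then $u$ and $v$ are almost everywhere affine, with the same slope.*

*Proof.* For small $\epsilon>0$, comparing the points $(t+\epsilon,t')$ and $(t,t'+\epsilon)$ gives $u(t+\epsilon)-u(t)=v(t'+\epsilon)-v(t')$ almost everywhere. Both sides thus equal a constant $d(\epsilon)$. The function $d$ is measurable and additive near zero, so $d(\epsilon)=\kappa\epsilon$. The functions $u(t)-\kappa t$ and $v(t')-\kappa t'$ are almost everywhere invariant under each small translation, and hence constant almost everywhere. ∎

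Let $\delta>0$, taken to be an integer if $\mathcal Y$ is discrete. The triples of sums
$$
(s+\delta,\ s'+\delta,\ s'')\qquad\text{and}\qquad(s,\ s',\ s''+2\delta)
$$
give the same value of $\sum_jx_jy_j$. Whenever both are attainable, (a) implies that they give the same posterior. By (D.1), almost everywhere on $R$,
$$
(a_{m,s+\delta}-a_{m,s})(t)+(a'_{m',s'+\delta}-a'_{m',s'})(t')=(a''_{m'',s''+2\delta}-a''_{m'',s''})(t'')+\text{constant}.
$$
By Lemma D.1, the two differences on the left are affine with a common slope. The pairs $(m,s)$, $(m',s')$ and $(m'',s'')$ can be chosen separately, and admissible choices exist for every $\delta$. So the slope is a number $\kappa(\delta)$ that does not depend on these choices:
$$
a_{m,s+\delta}(t)-a_{m,s}(t)=\kappa(\delta)\,t+\text{constant}\quad\text{a.e. on }I, \tag{D.2}
$$
whenever $s,s+\delta\in\mathcal Y_m$. The same holds for $a'$ on $I'$. Telescoping shows that $\kappa$ is additive.

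Let $I_+$ be the upper half of $I$, and put
$$
G_m(s)=\frac{\Pi_{m,s}(t\in I_+)}{\Pi_{m,s}(t\in I)}.
$$
For fixed $(m,s)$, equation (D.2) makes $G_m(s+\delta)$ a strictly increasing continuous function of $\kappa(\delta)$. As $G_m$ is measurable, $\kappa$ is measurable near zero in the continuous case. In both cases, therefore, $\kappa(\delta)=\eta\delta$ for some $\eta$.

If $\eta=0$, then $G_m(S_m)$ is not random. By (A.2), however, it tends to one when the limiting index lies in $I_+$, and to zero when that index lies in $I\setminus I_+$. Both events have positive probability, so $\eta\neq0$.

### D.4 Symmetry of the two-step predictive

Equations (D.1) and (D.2) give, for every $y$ and $y'$,
$$
\frac{d\Pi_{D+(x,y)+(x',y')}}{d\Pi_D}=c(y,y')\,g(t,t')\,e^{\eta(yt+y't')}\quad\text{a.e. on }R,
$$
with $c$ and $g$ positive and finite. Integrating over $R$ shows that $c$ is measurable. Let $q(y,y')$ be either side of (2). Two applications of Lemma A.1 and Tonelli's theorem give
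$$
\iint e^{\eta(yt+y't')}\,c(y,y')\,q(y,y')\,\mu(dy)\,\mu(dy')=\frac1{g(t,t')}\quad\text{a.e. on }R.
$$
The two choices of $q$ thus give positive measures whose Laplace transforms are finite and equal almost everywhere on the open rectangle $\eta R$. By convexity, the transforms are finite and continuous on the whole rectangle, so they agree there. Uniqueness of Laplace transforms gives (2) for almost all $(y,y')$. Lemma A.4 completes the proof of Theorem 2. ∎

### D.5 Proof of Corollary 1

Suppose that the plug-in rule is design invariant with such a posterior. It satisfies Assumption 1 and condition (a). If the fitted value under replication tends to $t$, the martingale strong law shows that $\hat\theta_x=P_Y(\cdot\mid t)$ and that $S_m/m$ tends to its mean.

Let $\hat t_m(s)$ be the fitted value when $S_m=s$. The objective depends on $s$ only through the term $s\beta^\top x$. Adding the optimality inequalities at $s_1$ and $s_2$ gives $(s_2-s_1)\{\hat t_m(s_2)-\hat t_m(s_1)\}\ge0$. Up to a factor depending only on $s$, the kernel $k_m(s,s')$ equals $h(s'-s)\exp\{\hat t_m(s)s'\}$, and both factors satisfy (3). Assumption 4(i) therefore holds, and Theorem 2 shows that the rule is Bayesian.

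Suppose first that $\mathcal Y$ has at least three points. For $x\neq0$, equation (1) gives
$$
\exp\{y\hat\beta_\emptyset^\top x-b(\hat\beta_\emptyset^\top x)\}=\int\exp\{y\beta^\top x-b(\beta^\top x)\}\,\Pi(d\beta).
$$
The logarithm of the left side is affine in $y$. That of the right side is strictly convex by Hölder's inequality, a contradiction.

Otherwise we may take $\mathcal Y=\{0,1\}$. If $p_D(1\mid x)$ were constant in $x$ for every $D$, the choices $D=\{(x,1)\}$ and $D=\{(x',1)\}$ would give $\int(\theta_x-\theta_{x'})^2\,d\Pi=0$, which is false for $x\neq x'$. So there are a data set $D$ and a segment $x+uv$ in $\mathcal X$, containing $x\neq0$, along which $p_D(1\mid x+uv)=\sigma(a+cu)$ with $c>0$.

Write $p_{D+(x,y)}(1\mid x+uv)=\sigma(a_y+c_yu)$. By (1), we have $a_0<a<a_1$ and
$$
\sigma(a+cu)=\sigma(a)\,\sigma(a_1+c_1u)+\{1-\sigma(a)\}\,\sigma(a_0+c_0u).
$$
This extends to an identity of meromorphic functions of $u$. The limits as $u\to\pm\infty$ force $c_0,c_1>0$. Among the three distinct parameter pairs choose one, $(\bar a,\bar c)$, with the largest slope. Its pole at $(i\pi-\bar a)/\bar c$ is not a pole of either of the other two functions, a contradiction. ∎

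## E Proof of Theorem 3

### E.1 Product form

Let $z=(x,y)$ with $x\neq0$. By Lemma A.3(ii), for almost every $y$ the ratio $\pi_{D+z}/\pi_D$ is almost everywhere a function of $\beta^\top x$. By continuity, for every $y$ it is invariant under all translations of $\beta$ orthogonal to $x$. If $0\in\mathcal X$, letting $x\to0$ along two independent directions shows that the ratio is constant when $x=0$.

For $z'=(x',y')$, the function
$$
\frac{\pi_{D+z+z'}\,\pi_D}{\pi_{D+z}\,\pi_{D+z'}}
$$
is invariant under translations orthogonal to $x$, and under translations orthogonal to $x'$. It is therefore constant in $\beta$ when $x$ and $x'$ are linearly independent, and by continuity for all $x$ and $x'$. Induction on the size of $D$ gives $\pi_{D+z}/\pi_D\propto\pi_{\{z\}}/\pi$. Define $\ell_x(y\mid\beta^\top x)=\pi_{\{z\}}(\beta)/\pi(\beta)$ for $x\neq0$, and $\ell_0=1$. This proves (4).

### E.2 The likelihood-ratio inequality

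Fix $x\neq0$, drop it from $\ell_x$, and replicate at $x$ from the empty data set. Write $\hat\theta_x=P_Y(\cdot\mid\hat t)$ and $\pi_{D_m}(\beta)/\pi(\beta)=f_m(Y_{1:m},\beta^\top x)$. Let $q_m$ be the density of $Y_{1:m}$ under $Q$.

Let $Q^t$ be the conditional law given $\hat t=t$. For almost every $t$, the empirical distribution converges to $P_Y(\cdot\mid t)$ almost surely under $Q^t$. By (A.2), for almost every $t$ the density of $Y_{1:m}$ under $Q^t$ is $q_m(\cdot)f_m(\cdot,t)$ for all $m$. Fix a value of $t$ with both properties.

By (4), there is a positive $c(y_{1:m+1})$ such that, for all $t'$,
$$
f_{m+1}(y_{1:m+1},t')=f_m(y_{1:m},t')\,c(y_{1:m+1})\,\ell(y_{m+1}\mid t').
$$
For each $y_{1:m}$, Lemma A.1 gives
$$
\int c(y_{1:m},y)\,\ell(y\mid t')\,p_{D_m}(y\mid x)\,\mu(dy)=1
$$
for almost every $t'$. By Fatou's lemma and continuity, the integral is at most one for every $t'$. Substituting the density of $Y_{1:m+1}$ under $Q^t$, we obtain
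$$
E_{Q^t}\left\{\frac{\ell(Y_{m+1}\mid t')}{\ell(Y_{m+1}\mid t)}\right\}\le1\qquad(m\ge0).
$$
The ratio is nonnegative and continuous in the response. The portmanteau theorem and Fatou's lemma therefore give
$$
\int\frac{\ell(y\mid t')}{\ell(y\mid t)}\,P_Y(dy\mid t)\le E_{Q^t}\left\{\liminf_{m\to\infty}\frac1m\sum_{j=1}^m\frac{\ell(Y_j\mid t')}{\ell(Y_j\mid t)}\right\}\le1.
$$
This is (5) for almost every $t$. Since $p_Y(y\mid t)/\ell(y\mid t)$ is continuous in $t$, Fatou's lemma extends it to every $t$.

### E.3 Comparison with the Bayesian rate

Put
$$
K(y)=\frac{\ell(y\mid t)\,p_Y(y\mid t')}{\ell(y\mid t')\,p_Y(y\mid t)}.
$$
Inequality (5), with $t$ and $t'$ exchanged, gives $\int K(y)\,P_Y(dy\mid t)\le1$. Jensen's inequality then gives $\int\log K(y)\,P_Y(dy\mid t)\le0$, which is (6).

Equality holds exactly when $K=1$ almost everywhere, and hence everywhere by continuity. Equality for all $t$ and $t'$ thus means that $\ell_x(y\mid t)$ is proportional to $p_Y(y\mid t)$ as a function of $t$. By (4), this holds for all $x\neq0$ exactly when every $\Pi_D$ is the Bayesian posterior. ∎

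## F Verification of the counterexamples

*Example 2.* Under predictive resampling with any design, $(\beta_m,\mathcal I_m)$ has the same law as the sequence of conjugate posterior means and precisions; see Sun and Fong (2026, Appendix G). At a support point $x$, we have $\hat\theta_x=\mathcal N(\lim_m\beta_m^\top x,1)$. Design invariance and Assumption 3 are therefore inherited from the conjugate model, with $\Pi_D=\mathcal N(\beta_m,\mathcal I_m^{-1})$.

Under replication at $x\neq0$, the $j$th residual enters the fitted value with gain $g_j=\{(k+j-1)(k+j)\}^{-1/2}$, where $k=1/(x^\top\mathcal I_0^{-1}x)$. Symmetry in the first two responses would require $g_2^{-1}-g_1^{-1}=1$. In fact this difference equals $2\sqrt{k+1}/(\sqrt k+\sqrt{k+2})>1$. So $\Pi_D$ depends on the order of the data, and (4) fails.

*Example 3.* The continuity conditions follow from dominated convergence. Predictive resampling from $D$ can be realized by first drawing $\beta\sim\Pi_D$. At each step, draw $|Y|$ from the folded version of the current density $r$, without reference to $\beta$. Then give it a positive sign with probability $\sigma(2|Y|\beta^\top X)$. The measures defined by (4) are the successive conditional laws of $\beta$, so they converge weakly almost surely.

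At a support point $x$, the conditional law of $|Y|$ therefore converges to a folded normal mixture $\xi$, which is determined by the imputed data. By the martingale strong law, the proportion of positive responses at $x$ converges to $\int\sigma(2u\beta^\top x)\,\xi(du)$. This is strictly increasing in $\beta^\top x$, so $\beta^\top x$ is determined by the imputed data. Its conditional law thus tends to a point mass, and the predictive at $x$ tends to $\mathcal N(\beta^\top x,1)$. This proves design invariance.

Replication at $x$ leaves the conditional law of $\beta$ given $\beta^\top x$ unchanged, which gives Assumption 3. The rule is not Bayesian because $\sigma(2ty)$ is not proportional to $\mathcal N(y;t,1)$ as a function of $t$.

*Example 4.* Let $\omega_m$ be the density of $\mathcal N(0,2^{-m})$ wrapped onto $\mathbb R/\mathbb Z$. The predictive density is
$$
p_D(y\mid x)=(m+1)\,P\left(y-\tfrac1{m+1}<G\le y\right)\,\omega_m\big[U\{D+(x,y)\}-U(D)\big].
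$$
It is positive and continuous. It uses the past responses only through $\sum_jy_j$, which is the first coordinate of $\sum_jx_jy_j$.

Under every design, $U$ performs the same random walk on the circle, with summable variances. It converges to a limit $U_\infty$, and we put $\beta=\gamma(U_\infty)$. Since $|Y-G|<1/(m+1)$, the predictive at each $x$ converges weakly to $\mathcal N(\beta^\top x,1)$. The rule is therefore design invariant.

The variable $U_\infty$ has a positive density on the circle, so $\Pi$ is equivalent to Lebesgue measure on $[0,1]^p$. Replication at a single $x$ reveals all of $\beta$, which is not a function of $\beta^\top x$ when $p\ge2$. Assumption 3 therefore fails, and the rule is not Bayesian.
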